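# Frugal Auctions for Disjoint Paths: Below the Factor $k+1$ on Shallow Acyclic, Layered and Unit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truthful auctions for buying $k$ edge-disjoint paths in a network with $n$ edges, with payments compared to the buyer-optimal equilibrium benchmark of Karlin, Kempe and Tamir. Chen, Elkind, Gravin and Petrov proved a lower bound of $\alpha/k$ on the frugality ratio, where $\alpha$ is an eigenvalue associated with the network. They gave a mechanism within a factor $k+1$ of this bound and asked for a better one.

For acyclic networks we reduce the factor to $O(\min\{k,\ \sqrt{\alpha}+\log n,\ n^{1/3}\})$, and for layered networks to $O(k^{1/3}+\log n)$. The mechanism is randomized and universally truthful; we do not claim that it runs in polynomial time. We also give deterministic polynomial-time mechanisms. One achieves the factor $O(\sqrt k)$ on layered networks. The other is exactly optimal on unit networks and has frugality ratio at most $n/(k+1)$ on every network, which is the best possible bound in terms of $n$ and $k$.

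Our bounds hold against a benchmark smaller than the equilibrium payment, and for that benchmark the terms $\sqrt\alpha$, $n^{1/3}$ and $k^{1/3}$ are necessary in the worst case. A factor $o(k)$ for all networks remains open.

## 1 Introduction

Suppose that a customer needs $k$ edge-disjoint routes between two nodes of a network whose links belong to different suppliers. Only the supplier knows what it costs to operate a link. The customer collects bids, chooses links and decides what to pay for them. The auction should be *truthful*: no supplier should gain by misreporting its cost.

Truthfulness forces the customer to pay more than cost. Karlin, Kempe and Tamir [8] measure the premium by the *frugality ratio*. This is the worst-case ratio of the total payment to $\nu$, the payment in the cheapest equilibrium of a first-price auction in which the efficient solution wins.

Chen, Elkind, Gravin and Petrov [2] showed that the problem is governed by an eigenvalue $\alpha\ge k$ of the network. No measurable truthful mechanism has frugality ratio below $\alpha/k$. Their mechanism, which begins by keeping only the cheapest $k+1$ disjoint paths, has ratio at most $(k+1)\alpha/k$. That mechanism really does lose a factor of order $k$, even on networks of depth three (Proposition 6.2).

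The loss arises because the pruning step minimizes total cost, whereas the payment depends on the most expensive surviving path. As reported in [2], minimizing the latter directly does not give a truthful mechanism. We develop two other ways to prune.

### 1.1 Our Results

Let $\delta$ be the least possible cost of the most expensive path inside a union of $k+1$ disjoint paths. It is shown in [2] that $\nu\ge k\delta$. We say that a mechanism has *overhead* $\kappa$ if its expected payment is always at most $\kappa\alpha\delta$. Its frugality ratio is then at most $\kappa\alpha/k$, which is within a factor $\kappa$ of the optimum for that network. The mechanism of [2] has overhead $k+1$.

**Mechanisms.** A network is *layered* if its vertices have integer levels such that each edge goes up one level. It is a *unit network* if every vertex other than the source and sink has in-degree at most one or out-degree at most one. Unit networks model vertex-disjoint paths and assignment problems.

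| Networks | Overhead | Mechanism | Theorem |
|---|---|---|---|
| acyclic | $O(\min\{k,\ \sqrt\alpha+\log n,\ n^{1/3}\})$ | randomized | 4.1 |
| layered | $O(k^{1/3}+\log n)$ | randomized | 4.1 |
| layered | $O(\sqrt k)$ | deterministic, polynomial time | 5.2 |
| unit | $1$ | deterministic, polynomial time | 5.1 |
| all | $n/(k+1)$ | deterministic, polynomial time | 5.1 |

The first bound is $o(k)$ whenever $\alpha=o(k^2)$ and $\log n=o(k)$. The condition on $\alpha$ holds for shallow networks, those whose paths have $o(k)$ edges. Neither deterministic bound for layered or unit networks restricts $\alpha$ or $n$. On an arbitrary network, the better of the last mechanism and that of [2] has overhead at most $\sqrt n$, while that of [2] alone can lose $\Theta(n)$.

The randomized mechanism may grant a common allowance to all edges in a stretch of the network. Many expensive edges lying side by side then count only once. This lets a supplier influence which other edges survive, which the scheme of [2] forbids. We show that any such influence can be reproduced by decreasing one random parameter by one, so it costs only a constant factor in expectation. The mechanism uses exhaustive search.

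**Lower Bounds.** We check that the bound $\alpha/k$ also holds for randomized mechanisms. We then give acyclic networks that force overhead $\Omega(\sqrt\alpha)=\Omega(n^{1/3})$, and layered networks that force overhead $\Omega(k^{1/3})$. These two constructions concern the benchmark $k\delta$. We do not claim that they are tight for $\nu$.

### 1.2 Related Work

The closest work is [2], from which we take the dependency graph, eigenvector scaling and the inequality $\nu\ge k\delta$. Kempe, Salek and Moore [9] found the same $k$-path mechanism independently. It is optimal for the larger, buyer-pessimal benchmark of Elkind, Goldberg and Goldberg [4], as shown in [2]. Adler and Hochbaum [1] extended the analysis of both benchmarks to totally unimodular systems. We know of no earlier mechanism that improves the factor $k+1$ for $\nu$ on the classes above.

Shifting an exponentially distributed perturbation is a familiar device in online learning [7] and differential privacy [10]. The ordering argument in Lemma 3.5 is standard in the study of the bandwidth of incomparability graphs (see [5]). The pruning rule of Section 5 is a deferred-acceptance rule in the sense of Milgrom and Segal [11].

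## 2 Preliminaries

A *network* is a directed graph $G$ with $n$ edges, a source $s$ and a sink $t$. Put $K=k+1$, where $k\ge1$. We assume that $G$ has $K$ edge-disjoint $s$-$t$ paths, so that no edge is a monopolist. Each edge $e$ has a private cost $c(e)\ge0$. An edge set is *feasible* if it contains $k$ edge-disjoint $s$-$t$ paths.

A mechanism maps bids $b$ to a feasible set of winners. It is truthful if a winner keeps winning when it lowers its bid, and is paid its *threshold*, the supremum of its winning bids. Losers are paid nothing. A *universally truthful* mechanism is a distribution over truthful ones. Outcomes are assumed to be measurable in the bids and the random choices.

**Definition 2.1** ([8]). Let $S$ be a cheapest feasible set. Then $\nu(c)$ is the minimum of $b(S)$ over all $b$ such that:

1. $b\ge c$ on $S$, and $b=c$ outside $S$;
2. $b(S)\le b(T)$ for every feasible $T$;
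3. each $e\in S$ is avoided by a feasible $T$ with $b(T)=b(S)$.

The *frugality ratio* of a mechanism is the least $\phi$ such that its expected payment is at most $\phi\,\nu(c)$ for all $c$.

A *flow* is an acyclic union of $K$ edge-disjoint $s$-$t$ paths. For each flow we fix one decomposition into $K$ such paths. For distinct edges of a flow $F$, write $e\prec f$ if some path in $F$ visits $e$ and later $f$. Write $e\parallel f$ if they are incomparable in this partial order.

Let $H(F)$ be the graph on the edge set $F$ that joins incomparable edges. Let $\alpha$ be the maximum, over all flows, of the largest adjacency eigenvalue of $H(F)$. We use the following elementary facts.

- **(F1)** A chain of $F$ lies on an $s$-$t$ path in $F$. Removing this path leaves $k$ units of flow, so $F$ minus a chain is feasible.
- **(F2)** Call a set $U$ of vertices of $F$ *initial* if $s\in U$, $t\notin U$ and no edge of $F$ enters $U$. Each of the $K$ paths leaves $U$ exactly once. The edges of a nonempty antichain all leave one initial set, namely the set of vertices that reach one of their tails.
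- **(F3)** If $X,Y\subseteq F$ are disjoint and nonempty, at most $\alpha\sqrt{|X||Y|}$ pairs in $X\times Y$ are incomparable. This follows from the Rayleigh quotient of $\mathbf 1_X/\sqrt{|X|}+\mathbf 1_Y/\sqrt{|Y|}$.
- **(F4)** Every $X\subseteq F$ contains a chain $P$ such that each $e\in X\setminus P$ is incomparable with some $g\in P$ having $c(g)\ge c(e)$. To obtain $P$, build a chain greedily in order of decreasing cost.

By (F1) and (F2), $H(F)$ is the dependency graph of [2]: two edges are adjacent exactly when deleting both makes $F$ infeasible. Removing cycles from a union of $K$ paths preserves all dependencies, so our $\alpha$ is the number $\alpha_{k+1}$ of [2]. Antichains have at most $K$ edges, and the $K$ edges leaving $s$ form one. In particular $k\le\alpha<n$.

Taking Perron vectors on the components of $H(F)$, fix positive weights $w_F$ with
$$\sum_{e\parallel u}w_F(e)\le\alpha\,w_F(u)\qquad\text{for all }u\in F. \tag{1}$$

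Finally, with $F$ ranging over flows, define
$$\delta(c)=\min_F\ \max_{\text{chains }P\subseteq F}c(P),\qquad \beta(c)=\min_F\ \max_{e\in F}c(e).$$
Clearly $\beta\le\delta\le n\beta$.

**Theorem 2.2** ([2, Lemma 5.3], based on [6]). *For every network and all costs, $\nu(c)\ge k\,\delta(c)$.*

## 3 The Allowance Mechanism

The mechanism is defined for every network, and its guarantee depends on two parameters.

Let $\omega(D)$ be the largest size of an antichain, in any flow $F$, whose members all have degree greater than $D$ in $H(F)$. The first parameter is
$$\Lambda=\inf_{D\ge1}\bigl(D/\alpha+\omega(D)\bigr).$$
Let $C_1,C_2,\dots$ be the strongly connected components of $G$ in topological order. The second parameter, $\sigma$, is the largest number of edges of one flow whose tails lie in one component.

A *band* is a nonempty set consisting of all edges with tails in $C_i\cup\dots\cup C_j$, for some $i\le j$. There are at most $n^2$ bands. Put
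$$T=\lceil 8\log_2 n\rceil,\qquad B=\lceil\log_2(n^3(T+1)+1)\rceil .$$
An *offer* $o$ consists of a band $I_o$ and an integer $i_o\in[0,T]$. At *scale* $\theta\ge0$, its height is $x_o=2^{i_o}\theta$.

A *plan* $\Pi=(F,A)$ consists of a flow and a set of offers. It gives each $e\in F$ an allowance and an excess:
$$a_\Pi(e)=\max\bigl(\{0\}\cup\{x_o:o\in A,\ e\in I_o\}\bigr),\qquad r_\Pi(e)=(b(e)-a_\Pi(e))^+ .$$
For a vector $J$ of nonnegative integers indexed by the offers, the *score* of the plan is
$$\Phi_J(\Pi,b)=\sum_{e\in F}r_\Pi(e)+\sum_{o\in A}x_o\Bigl(J_o+\frac{|I_o\cap F|}{\alpha}\Bigr).$$
Let $\Pi(\theta,J,b)$ be the plan of least score, with ties broken by a fixed order on plans.

The mechanism has four steps.

- **Perturbation.** Draw the $J_o\in\{1,\dots,B\}$ independently, with $\Pr[J_o=j]$ proportional to $2^j$.
- **Pruning.** Let $\theta(b)$ be the largest integer power of $n^2$ that is at most $\beta(b)/n^4$, or $0$ if $\beta(b)=0$. Choose $\Pi=(F,A)=\Pi(\theta(b),J,b)$.
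- **Pricing.** Give each $e\in F$ the price
$$q_\Pi(e)=a_\Pi(e)+w_F(e)\max_{u\parallel e}\frac{r_\Pi(u)}{w_F(u)}.$$
For a fixed plan and scale, this does not depend on $b(e)$. Call $e$ *selected at $b$* if $e\in F$ and $b(e)\le q_\Pi(e)$.
- **Winners and payments.** An edge $e$ wins if, for the same $J$, it is selected at $(y,b_{-e})$ for some $y\ge b(e)$. It is paid the supremum of these $y$.

**Theorem 3.1.** *On every network, the Allowance Mechanism is universally truthful and has overhead*
$$O\bigl(\min\{k,\ \Lambda+\sigma/\alpha+\log n\}\bigr).$$

The proof takes four lemmas. The first relates prices to scores.

**Lemma 3.2.** *The selected edges form a feasible set. For every plan, every scale and every $J\ge0$, we have $\sum_{e\in F}q_\Pi(e)\le\alpha\,\Phi_J(\Pi,b)$.*

*Proof.* If $e\in F$ is not selected, then $r_\Pi(e)/w_F(e)>r_\Pi(u)/w_F(u)$ for all $u\parallel e$. The unselected edges of $F$ therefore form a chain, and (F1) gives feasibility.

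The allowances add up to at most $\sum_{o\in A}x_o|I_o\cap F|$. For the remaining part of the prices, replace each maximum by a sum and apply (1). This gives at most $\alpha\sum_{u\in F}r_\Pi(u)$. ∎

The next lemma describes what an edge can achieve by raising its bid. Let $\mathbf 1_o$ be the unit vector of the offer $o$.

**Lemma 3.3.** *Fix $\theta$ and $J\ge1$. Let $c'=(y,c_{-f})$ with $y\ge c(f)$, and suppose that $\Pi=(F,A)=\Pi(\theta,J,c')$ has $f\in F$.*

1. *If $a_\Pi(f)=0$, then $\Pi=\Pi(\theta,J,c)$.*
2. *If $o\in A$, $f\in I_o$ and $a_\Pi(f)=x_o$, then $\Pi=\Pi(\theta,J-\mathbf 1_o,c)$.*

*Proof.* Put $\gamma(a)=(y-a)^+-(c(f)-a)^+$. This function is nonnegative, nonincreasing and $1$-Lipschitz. For a plan $\Pi'=(F',A')$, let
$$d(\Pi')=\Phi_J(\Pi',c')-\Phi_J(\Pi',c).$$
It equals $\gamma(a_{\Pi'}(f))$ if $f\in F'$, and $0$ otherwise.

In case 1, $d(\Pi')\le\gamma(0)=d(\Pi)$ for every $\Pi'$. Passing from $c'$ to $c$ thus lowers the score of $\Pi$ at least as much as that of any other plan.

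In case 2, pass from $(J,c')$ to $(J-\mathbf 1_o,c)$. The score of $\Pi$ falls by $\gamma(x_o)+x_o$. Consider another plan $\Pi'$.

- If $o\in A'$, then $d(\Pi')\le\gamma(x_o)$, so its score falls by at most $\gamma(x_o)+x_o$.
- If $o\notin A'$, its score falls by at most $\gamma(0)\le\gamma(x_o)+x_o$.

In both cases of the lemma, $\Pi$ remains a minimizer. Any plan now tied with it was tied before, so $\Pi$ still wins the tie. ∎

From now on fix $c$, and write $\beta=\beta(c)$, $\delta=\delta(c)$ and $\Theta=\{\theta(c),n^2\theta(c)\}$. Let $\Psi(\theta)$ be the least score of a plan at bids $c$ and scale $\theta$ when every $J_o$ equals $B$.

**Lemma 3.4.** *All payments are finite, and the expected total payment at $c$ is at most*
$$\sum_{\theta\in\Theta}\bigl(2\alpha\Psi(\theta)+\alpha\beta\bigr).$$

*Proof.* A flow attaining $\beta$, taken with no offers, has score at most $n\beta$. By Lemma 3.2, for every $\theta$ and every $J\ge0$,
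$$\text{the prices of }\Pi(\theta,J,c)\text{ at bids }c\text{ add up to at most }\alpha n\beta. \tag{2}$$

Suppose that $f$ is selected at $c'=(y,c_{-f})$, where $y\ge c(f)$. By Lemma 3.3, the plan used at $c'$ is $\Pi(\theta(c'),J',c)$ for some $J'\ge0$. The price of $f$ in this plan is the same at $c$ and at $c'$, so (2) gives $y\le n^2\beta$. It follows that $\beta\le\beta(c')\le n^2\beta$, and hence $\theta(c')\in\Theta$.

In any plan, attribute each edge with positive allowance to the first offer that covers it and attains its allowance. Let $Q^\theta_o(J)$ be the total price, at bids $c$, of the edges attributed to $o$ in $\Pi(\theta,J,c)$. Let $Q^\theta_0(J)$ be the total price of the edges with zero allowance. By Lemma 3.3, the total payment is at most
$$\sum_{\theta\in\Theta}\Bigl(Q^\theta_0(J)+\sum_oQ^\theta_o(J-\mathbf 1_o)\Bigr). \tag{3}$$

We have $\Pr[J_o=j]=2\Pr[J_o=j-1]$ for $2\le j\le B$, and $\Pr[J_o=1]=1/(2^B-1)$. Independence and (2) give
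$$\mathbb E\,Q^\theta_o(J-\mathbf 1_o)\le2\,\mathbb E\,Q^\theta_o(J)+\frac{\alpha n\beta}{2^B-1}.$$
There are at most $n^2(T+1)$ offers, so the last terms add up to at most $\alpha\beta$. Finally, Lemma 3.2 gives
$$Q^\theta_0(J)+\sum_oQ^\theta_o(J)\le\alpha\Psi(\theta).$$
Taking expectations in (3) completes the proof. ∎

It remains to exhibit a plan of small score.

**Lemma 3.5.** *For $\theta\in\Theta$, we have $\Psi(\theta)\le\min\{K,\ 8\Lambda+4\sigma/\alpha+2B+1\}\cdot\delta$.*

*Proof.* Let $F$ attain $\delta$. With no offers its score is $c(F)\le K\delta$. This also settles the case $\beta=0$, so assume that $\beta>0$. Then $\beta/n^6<\theta\le\beta/n^2$, which implies $n\theta\le\delta\le2^T\theta$.

Fix $D\ge1$. Call an edge of $F$ *short* if its degree in $H(F)$ is at most $D$. By Dilworth's theorem [3], the other edges can be partitioned into at most $\omega(D)$ chains, so they cost at most $\omega(D)\delta$. The edges of cost at most $\theta$ cost at most $\delta$ in total. We cover the rest by offers.

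List the edges of $F$ by the component of their tails, and within a component in an order extending $\prec$. The whole list extends $\prec$. If $e\parallel g$, then every edge listed between them is incomparable with $e$ or with $g$. Two incomparable short edges are therefore at most $2D-1$ positions apart.

It follows that a short edge $g$ and all its short neighbors lie in an interval of at most $4D$ positions. The smallest range of components containing the tails in this interval defines a band $I_g$. Only the first and last components contribute further edges of $F$, so
$$|I_g\cap F|\le4D+2\sigma.$$

Apply (F4) to the short edges of cost greater than $\theta$, obtaining a chain $P$. For each $g\in P$, take an offer with band $I_g$ and height in $[c(g),2c(g))$. Every short edge of cost greater than $\theta$ now has zero excess. Since $c(P)\le\delta$, the score is at most
$$\delta+\omega(D)\delta+2\delta\Bigl(B+\frac{4D+2\sigma}{\alpha}\Bigr).$$
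Take the infimum over $D$. ∎

*Proof of Theorem 3.1.* Fix $J$. The winners include the selected edges, so they are feasible. By construction, the winner rule is monotone and the payments are its thresholds. The bound follows from Lemmas 3.4 and 3.5, because $\beta\le\delta$ and $B=O(\log n)$. ∎

## 4 Acyclic and Layered Networks

**Theorem 4.1.** *On acyclic networks, the Allowance Mechanism has overhead*
$$O\bigl(\min\{k,\ \sqrt\alpha+\log n,\ n^{1/3}\}\bigr).$$
*On layered networks it has overhead $O(k^{1/3}+\log n)$.*

We need to bound $\Lambda$. The following lemma shows that edges with many neighbors on the same side must share many of them, which makes the eigenvalue large.

**Lemma 4.2.** *Let $X$ and $W$ be disjoint subsets of a flow such that no edge of $W$ precedes an edge of $X$. If every edge of $X$ is incomparable with at least $d\ge2\alpha$ edges of $W$, then $|X|\le4\alpha^2/d$. The same holds with the order reversed.*

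*Proof.* Let $N(x)$ be the set of edges of $W$ incomparable with $x$. Take $x,x'\in X$, $u\in N(x)\setminus N(x')$ and $u'\in N(x')\setminus N(x)$. Then $x'\prec u$ and $x\prec u'$. Thus $u\prec u'$ would give $x'\prec u'$, and $u'\prec u$ would give $x\prec u$. Both are impossible, so $u\parallel u'$. By (F3), the smaller of the two set differences has at most $\alpha$ elements.

Let $N$ be a smallest set among the $N(x)$. Then $|N\setminus N(x)|\le\alpha\le|N|/2$ for all $x\in X$. Applying (F3) to $X$ and $N$ gives $|X||N|/2\le\alpha\sqrt{|X||N|}$, and the claim follows. ∎

**Lemma 4.3.** *Every network satisfies $\Lambda\le\min\{9\sqrt\alpha,\ n/\alpha\}$.*

*Proof.* For the second bound take $D=n$. For the first take $D=5\alpha^{3/2}$, and let $X$ be an antichain of edges of degree greater than $D$.

Extend $X$ to a maximal antichain $\hat X$. Every other edge of the flow either follows a member of $\hat X$ or precedes one; call these two classes $W^+$ and $W^-$. No edge of $W^+$ precedes an edge of $X$, and no edge of $W^-$ follows one.

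An edge of $X$ has at most $k\le\alpha$ neighbors in $\hat X$. It therefore has at least $2\alpha^{3/2}$ neighbors in $W^+$ or at least that many in $W^-$. Applying Lemma 4.2 to each case gives $|X|\le4\sqrt\alpha$. Hence $\Lambda\le5\sqrt\alpha+4\sqrt\alpha$. ∎

In a layered network, an edge with many distant neighbors shares them with a long portion of its path. This yields a better bound, proved in Appendix A.

**Lemma 4.4.** *Every layered network satisfies $\Lambda=O(k^{1/3})$.*

*Proof of Theorem 4.1.* In an acyclic network every component is a single vertex, so $\sigma\le K\le2\alpha$. Combine Theorem 3.1 with Lemmas 4.3 and 4.4, and note that $\min\{\sqrt\alpha,n/\alpha\}\le n^{1/3}$. ∎

## 5 Deterministic Mechanisms

Both mechanisms of this section begin with *bottleneck pruning*. Scan the edges in order of decreasing bid, breaking ties by a fixed order. Delete an edge whenever $K$ edge-disjoint paths remain without it.

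The surviving set $F$ is minimal, so it is a flow. All its bids are at most $\beta(b)$, because a flow attaining $\beta(b)$ is intact while the higher bids are scanned.

If a surviving edge lowers its bid, $F$ does not change. Indeed, that edge was indispensable when scanned and remains so later, and every other edge meets the same graph as before. Consequently, following this pruning by any monotone rule on $F$ gives a monotone rule. Its thresholds are at most those of the second stage.

### 5.1 General Networks and Unit Networks

Let $\bar H$ be the complete $K$-partite graph whose parts are the $K$ paths of $F$. Let $\bar\alpha$ be its largest eigenvalue and $w$ a positive eigenvector. The *Bottleneck Mechanism* finds an edge $u\in F$ maximizing $b(u)/w(u)$, with ties broken by a fixed order. It buys the $k$ paths that do not contain $u$ and pays thresholds. As in [2], we count eigenvector computation as a polynomial-time operation.

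**Theorem 5.1.** *The Bottleneck Mechanism is truthful. On every network, its overhead and its frugality ratio are at most $n/(k+1)$. On unit networks it has overhead $1$ and the optimal frugality ratio $\alpha/k$.*

*Proof.* A winner that lowers its bid leaves $u$ unchanged, so the second stage is monotone. A winner $e$ loses if it bids more than $w(e)c(u)/w(u)$. The winners are exactly the neighbors of $u$ in $\bar H$, so the total payment is at most
$$\bar\alpha\,c(u)\le\bar\alpha\,\beta(c)\le\bar\alpha\,\delta(c).$$

For a unit vector $x$, the quadratic form of $\bar H$ is
$$\Bigl(\sum_{e\in F}x_e\Bigr)^2-\sum_{i=1}^K\Bigl(\sum_{e\in P_i}x_e\Bigr)^2\le\Bigl(1-\frac1K\Bigr)\Bigl(\sum_{e\in F}x_e\Bigr)^2\le\frac{kn}{K},$$
where $P_1,\dots,P_K$ are the paths of $F$. Thus $\bar\alpha\le kn/K$. The general bounds follow from $\alpha\ge k$ and Theorem 2.2.

In a unit network, the paths of $F$ meet only at $s$ and $t$. Hence $\bar H=H(F)$ and $\bar\alpha\le\alpha$. Optimality follows from Theorem 6.1. ∎

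When $K$ divides $n$, a network of $K$ internally disjoint paths of equal length has $\alpha/k=n/K$. The frugality bound $n/(k+1)$ therefore cannot be improved.

### 5.2 Layered Networks

Here we use a different second stage. After bottleneck pruning, buy $e\in F$ exactly when $b(e)\le\max_{u\parallel e}b(u)$, and pay thresholds. This rule is monotone. The rejected edges of $F$ form a chain, so the outcome is feasible.

**Theorem 5.2.** *On layered networks, this deterministic polynomial-time mechanism is truthful and has overhead $O(\sqrt k)$.*

The proof, given in Appendix B, shows that bottleneck pruning is locally optimal. For each surviving edge, every other flow contains an edge at least as expensive within $O(\alpha/\sqrt k)$ layers.

## 6 Lower Bounds

We first extend the bound of [2] to randomized mechanisms. The proof is an averaged form of their argument.

**Theorem 6.1.** *On every network, every universally truthful mechanism has frugality ratio at least $\alpha/k$.*

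*Proof.* Suppose that the ratio $\phi$ is finite. Let $F$ attain $\alpha$, and let $w\ge0$ be a corresponding unit eigenvector. Give every edge outside $F$ the cost $M>2$.

First give one edge $u\in F$ a cost $x\in(0,1]$, and give the rest of $F$ cost zero. Apply condition 2 of Definition 2.1 to $F\setminus P_i$ for each path $P_i$ of $F$. This shows that $b(S\cap P_i)\le x$, and that $b(S\cap P_i)=0$ if $u\in P_i$. Hence $\nu\le kx$.

Now also give an edge $v\parallel u$ a cost $y\le1$. Condition 2 for the sets $F\setminus\{e\}$ gives $\nu\le2n$. So an edge outside $F$ wins with probability at most $\varepsilon=2n\phi/M$. When no such edge wins, $u$ or $v$ must win.

Let $\pi_{uv}(x,y)$ be the probability that $v$ wins at these costs. We have shown that $\pi_{uv}(x,y)+\pi_{vu}(y,x)\ge1-\varepsilon$. When $v$ has cost zero, its expected threshold payment is at least $\int_0^{w(v)}\pi_{uv}(x,y)\,dy$. Therefore
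$$\frac{\phi k}2=\sum_{u\in F}\int_0^{w(u)}\!\phi kx\,dx\ \ge\ \sum_{u\in F}\sum_{v\parallel u}\int_0^{w(u)}\!\!\int_0^{w(v)}\!\pi_{uv}(x,y)\,dy\,dx\ \ge\ (1-\varepsilon)\frac\alpha2 .$$
Let $M\to\infty$. ∎

### 6.1 Minimum-Cost Pruning

The gains above cannot be obtained by a sharper analysis of the earlier mechanism.

**Proposition 6.2.** *For every $k$, there is a layered unit network with $4(k+1)$ edges on which the optimal frugality ratio is $3$, while the mechanism of [2] has ratio at least $2k$.*

*Proof.* For $0\le i\le k$, take edges $su_i$ and $v_it$ of cost $0$, and an edge $u_iv_i$ of cost $1$. Add edges $u_iv_{i-1}$ of cost $0$ for $1\le i\le k$, and an edge $u_0v_k$ of cost $k$. There are two flows, and $\alpha=3k$. By Theorem 5.1, the optimal ratio is $3$.

Raising the $k$ edges $u_iv_{i-1}$ to bid $1$ satisfies Definition 2.1, since any winner can be avoided by $k$ of the paths $su_iv_it$. Thus $\nu\le k$.

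The mechanism of [2] keeps the cheaper flow, which contains $u_0v_k$. Its eigenvector is constant, so it discards the path through that edge. The $2k$ winners incident with $s$ or $t$ belong to both flows and cannot be pruned. Each has threshold $k$, so the payment is at least $2k^2$. ∎

### 6.2 The Benchmark $k\delta$

**Theorem 6.3.** *There is an infinite family of acyclic networks, with $\alpha=\Theta(k)$ and $n=\Theta(k^{3/2})$, on which every universally truthful mechanism has overhead $\Omega(\sqrt\alpha)$. There is an infinite family of layered networks, with $n$ polynomial in $k$, on which every such mechanism has overhead $\Omega(k^{1/3})$.*

*Proof.* Let $m\ge r\ge2$ and $K=m+r$. Take vertices $s=v_0,v_1,\dots,v_{r+1}=t$. For $1\le j\le r+1$, *block* $j$ consists of $m$ paths $v_{j-1}\to y_{ji}\to v_j$. Call their first edges *items*. For $1\le j\le r$, add a vertex $z_j$, all edges $y_{ji}z_j$, and the edges $z_jt$ and $sv_j$.

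*The eigenvalue.* A flow $F$ uses all $K$ edges at $s$ and all $K$ edges at $t$. By induction on $j$, it uses every item, and in each block $j\le r$ it diverts exactly one item through $z_j$. Every choice of diverted items gives a flow.

Call the edges $sv_j$ and the edges of the diverted paths $v_{j-1}\to y_{ji}\to z_j\to t$ *special*. Let $\rho$ be their number. Nonspecial edges of $F$ in different blocks are comparable. So $H(F)$ is the union of a graph of maximum degree less than $2m$ and a graph with at most $\rho|F|$ edges. This gives
$$m\le k\le\alpha\le2m+\sqrt{2\rho|F|}.$$

For the first family, take $m=r^2$. Then $\rho=4r$, $|F|=O(mr)$ and $n=\Theta(r^3)$. For the second, take $m=r^3$, subdivide $sv_j$ into $2j$ edges, and subdivide $z_jt$ into $2r+2-2j$ edges. This network is layered, with $\rho=O(r^2)$ and $|F|=O(mr)$. In both families $\alpha=\Theta(m)=\Theta(k)$.

*The payment.* Choose one item uniformly and independently in each of the first $r$ blocks. Give the chosen items cost $1$ and all other edges cost $0$. The flow that diverts the chosen items shows that $\delta\le1$.

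The items of block $j$, the edges $sv_{j'}$ with $j'\ge j$, and the edges $z_{j'}t$ with $j'<j$ form a cut of size $K$. (After subdivision, take one edge from each replacement path.) Hence at most one item of a block can lose.

Fix the mechanism's random choices and the chosen items outside block $j$. If two items of block $j$ both bid $1$, one of them wins. That item is paid at least $1$ when it has cost zero and the other is the chosen item. Summing over all pairs, the expected payment in block $j$ is at least $\binom m2/m$.

Some cost vector therefore has expected payment at least $r(m-1)/2=\Omega(r\alpha)$. Finally, $r=\Theta(\sqrt\alpha)$ in the first family and $r=\Theta(k^{1/3})$ in the second. ∎

## 7 Conclusions and Open Problems

We have removed the factor $k+1$ on unit networks and reduced it polynomially on all layered networks. On acyclic networks we have made it $o(k)$ whenever $\alpha=o(k^2)$ and $\log n=o(k)$.

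We have not obtained a factor $o(k)$ for all networks. The remaining cases are networks with large strongly connected components, and acyclic networks in which $\alpha$ or $n$ is very large relative to $k$. Theorem 6.3 shows that lowering our exponents would require a property of equilibria beyond $\nu\ge k\delta$. It would also be interesting to know how much of Theorem 4.1 can be achieved deterministically or in polynomial time.

## References

1. I. Adler and D. S. Hochbaum. Benchmark problems for totally unimodular set system auction. arXiv:1102.3499, 2011.
2. N. Chen, E. Elkind, N. Gravin and F. Petrov. Frugal mechanism design via spectral techniques. FOCS 2010; arXiv:0912.3403.
3. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.
4. E. Elkind, L. A. Goldberg and P. W. Goldberg. Frugality ratios and improved truthful mechanisms for vertex cover. EC 2007.
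5. P. C. Fishburn, P. J. Tanenbaum and A. N. Trenk. Linear discrepancy and bandwidth. *Order*, 2001.
6. N. Gravin and N. Chen. A note on $k$-shortest paths problem. *Journal of Graph Theory*, 2011.
7. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
8. A. R. Karlin, D. Kempe and T. Tamir. Beyond VCG: frugality of truthful mechanisms. FOCS 2005.
9. D. Kempe, M. Salek and C. Moore. Frugal and truthful auctions for vertex covers, flows, and cuts. FOCS 2010; arXiv:0912.3310.
10. F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
11. P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 2020.

## Appendix A. Proof of Lemma 4.4

Let $\ell(v)$ be the level of a vertex $v$, with $\ell(s)=0$. The *layer* of an edge is the level of its head. Every $s$-$t$ path has exactly one edge in each of the layers $1,\dots,\ell(t)$.

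**Lemma A.1.** *Let $X$ be an antichain in a flow of a layered network, and let $h\ge1$ be an integer. There is a layer $z$ such that at most $4\alpha^2/(Kh^2)$ edges of $X$ are more than $2h$ layers from $z$.*

*Proof.* Take an initial set $U$ that all edges of $X$ leave. Suppose that the $i$th path leaves $U$ in layer $z_i$, and let $z$ be a median of the $z_i$.

Suppose that $j$ paths have $z_i<z-2h$. Their $jh$ edges in layers $(z-2h,z-h]$ have tails outside $U$. At least $K/2$ paths have $z_i\ge z$, and their edges in layers $(z-h,z]$ have tails in $U$.

An edge of the first kind cannot precede one of the second, because no edge enters $U$. It cannot follow one, because its layer is lower. By (F3), $jh\cdot Kh/2\le\alpha^2$, so $j\le2\alpha^2/(Kh^2)$.

For the paths with $z_i>z+2h$, compare their edges in layers $(z+h,z+2h]$ with the edges in layers $(z,z+h]$ on the paths with $z_i\le z$. The same bound follows. ∎

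*Proof of Lemma 4.4.* Put $h=\lceil2\alpha/K^{2/3}\rceil$ and $D=9Kh$, so that $Kh\ge2\alpha$. Let $X$ be an antichain of edges of degree greater than $D$. Choose $z$ by Lemma A.1, and set aside the edges of $X$ more than $2h$ layers from $z$.

Let $W^+$ consist of the flow's edges in layers above $z+3h$, and $W^-$ of those in layers below $z-3h$. At most $7Kh$ edges lie in neither set. Each remaining $x\in X$ therefore has at least $Kh$ neighbors in $W^+$ or at least $Kh$ in $W^-$. Let $X^+$ and $X^-$ be the corresponding subsets of $X$.

For $x\in X^+$, consider the $h$ edges of its path in layers $(z+2h,z+3h]$. They follow $x$ and lie in lower layers than $W^+$. Hence they are incomparable with every neighbor of $x$ in $W^+$. Distinct edges of $X^+$ lie on distinct paths, so we obtain $h|X^+|$ such edges. Lemma 4.2 gives $h|X^+|\le4\alpha^2/(Kh)$. The same holds for $X^-$.

Altogether,
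$$\omega(D)\le\frac{12\alpha^2}{Kh^2}\le3K^{1/3},\qquad \frac D\alpha\le18K^{1/3}+18.\qquad∎$$

## Appendix B. Proof of Theorem 5.2

Truthfulness was shown in Section 5. Put $h=\lfloor2\alpha/\sqrt K\rfloor+1$ and $d=4h$. Since $\alpha\ge k$, we have $d=O(\alpha/\sqrt k)$. Also $4\alpha^2/(Kh^2)<1$, so Lemma A.1 gives two properties of every flow.

- **(a)** Incomparable edges are at most $d$ layers apart.
- **(b)** If $x,y$ are vertices of the flow and $\ell(y)-\ell(x)\ge d$, then the flow contains an $x$-$y$ path.

For (b), apply (a) to an edge entering $x$ and an edge leaving $y$. The cases $x=s$ and $y=t$ are immediate.

Let $F$ be the result of bottleneck pruning at $c$, and let $F^*$ attain $\delta(c)$. Cut the $K$ paths of $F^*$ at the vertices of $F$. Each piece is either an edge of $F$ or a *detour*: a path with no edge and no interior vertex in $F$.

**Claim B.1.** *A detour has at most $d+1$ edges.*

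*Proof.* Suppose that a detour from $x$ to $y$ is longer. By (b), $F$ has an $x$-$y$ path. Replacing that path by the detour gives a new flow. In it, the first edge of the detour is incomparable with the $k$ edges of layer $\ell(y)$ that are not on the detour. These are at least $d+1$ layers away, contradicting (a). ∎

**Claim B.2.** *For each $u\in F$, there is a $g\in F^*$ within $2d$ layers of $u$ such that $c(g)\ge c(u)$.*

*Proof.* We may assume that $u=(x_0,y_0)\notin F^*$. Call a detour *cheap* if each of its edges costs less than $c(u)$. Let $U$ be the set of vertices of $F$ reachable from $x_0$ by traversing edges of $F$ backward and cheap detours forward.

Suppose that $y_0\in U$, and take a simple such route from $x_0$ to $y_0$. Add its detours to $F$, and remove its backward edges and $u$. The result is a flow avoiding $u$, made of edges of $F$ and edges cheaper than $u$. All of these were present when $u$ was scanned, so $u$ would have been deleted. This contradiction shows that $y_0\notin U$.

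The set $U$ is closed under predecessors in $F$. Thus it contains $s$ and excludes $t$, so it is initial. Exactly $K$ edges of $F$ leave it, and one of them is $u\notin F^*$. Each of the $K$ paths of $F^*$ has a piece leaving $U$. One of these pieces must therefore be a detour, from some $x\in U$ to some $y\notin U$. It is not cheap, so it contains an edge $g$ with $c(g)\ge c(u)$.

In $F$, the vertex $y_0$ does not reach $x$, and $y$ does not reach $x_0$. By (b),
$$\ell(x)\le\ell(y_0)+d-1,\qquad \ell(y)\ge\ell(y_0)-d.$$
By Claim B.1, the layer of $g$ lies between $\ell(y)-d$ and $\ell(x)+d+1$. It is therefore within $2d$ of $\ell(y_0)$, the layer of $u$. ∎

To finish, apply (F4) to all of $F^*$, obtaining a chain $P$. A winner $e$ is paid at most $c(u)$ for some $u\parallel e$ in $F$. By (a), Claim B.2, and (a) again, this is at most the cost of an edge of $P$ within $4d$ layers of $e$. Charge the payment to that edge.

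Each edge of $P$ is charged by at most $K(8d+1)$ winners. The total payment is therefore at most
$$K(8d+1)\,c(P)\le K(8d+1)\,\delta(c)=O(\sqrt k)\,\alpha\,\delta(c).\qquad∎$$
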